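\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Barb\u{a}lat's Lemma and arbitrarily slow adaptive regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 93C40, Secondary 34C37, 34D05, 93D20}
\keywords{Barb\u{a}lat's Lemma, adaptive control, rates of convergence, heteroclinic chains}

\begin{abstract}
The classical adaptive regulator drives the state of an unknown linear plant to zero. The usual proof rests on Barb\u{a}lat's Lemma and gives no rate. We show that in general there is no rate to be found, although the closed loop is an autonomous quadratic system without noise or reference signal. Take any state feedback model reference design with at least $27$ independent inputs, and almost any choice of its entrywise adaptation gains. Then, for every prescribed rate, some solution decays more slowly along a sequence of times. For a particular plant with six states and three unknown parameters, the same is true of the generic solution, in the sense of Baire, in an open set of initial values. In contrast, every solution converges exponentially if the input matrix and the Lyapunov matrix are the identity and all gains are equal.
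\end{abstract}

\maketitle

\section{Barb\u{a}lat's Lemma in a closed loop}\label{SEC-1}

Barb\u{a}lat \cite{Barbalat} observed that a uniformly continuous function with a convergent improper integral tends to zero, and this is now the standard tool for proving that an adaptive controller works.

Consider a plant $\dot x=Ax+B(u+\Theta_0x)$ with state $x\in\R^n$, input $u\in\R^m$ and an unknown constant matrix $\Theta_0$. Let $P$ be symmetric with $P>0$ and $A^TP+PA<0$. The model reference adaptive regulator, see, e.g., Ioannou, Sun \cite{IS}, applies $u=-\hat\Theta x$ and adjusts each entry of $\hat\Theta$ with a gain $\gamma_{ij}>0$. In terms of $\Theta=\Theta_0-\hat\Theta$ the closed loop is
\begin{equation}\label{MRAC}
\dot x=(A+B\Theta)x,\qquad \dot\Theta_{ij}=-\gamma_{ij}\,(B^TPx)_i\,x_j .
\end{equation}
After rescaling the parameters, this is a special case of the closed loop for a plant that depends linearly on $p$ unknown parameters,
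\begin{equation}\label{GEN}
\dot x=(A+F(\theta))x,\qquad \dot\theta_i=-x^TPF_ix,\qquad\text{where } F(\theta)=\theta_1F_1+\dots+\theta_pF_p.
\end{equation}
The derivative of $x^TPx+|\theta|^2$ along \eqref{GEN} is $x^T(A^TP+PA)x$. Hence $x\in L^2(0,\infty)$, both $x$ and $\dot x$ are bounded, and Barb\u{a}lat's Lemma gives $x(t)\to0$.

We ask how fast this happens. By a \emph{rate} we mean any function $\varphi\colon[0,\infty)\to(0,\infty)$ that tends to zero. A solution is called \emph{$\varphi$-slow} if
$$
\limsup_{t\to\infty}\frac{|x(t)|}{\varphi(t)}=\infty .
$$

\begin{thm}\label{THM-1}
Let $A$ and $P$ be as above and let $B$ have rank $m\geqslant27$. There is a non-zero polynomial $\Delta$ on $\R^{m\times n}$ with the following property. If the gains $\gamma_{ij}>0$ satisfy $\Delta(\gamma)\neq0$, then \eqref{MRAC} has a $\varphi$-slow solution for every rate $\varphi$.
\end{thm}

The conclusion thus holds on an open dense set of gains of full measure. Notice that the system is fixed before $\varphi$ is chosen. Even the estimate $|x(t)|=O(1/\log\log t)$, with a constant that depends on the solution, is false. Our second result shows that slow solutions need not be exceptional in the sense of category, and that they occur in small dimensions.

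\begin{thm}\label{THM-2}
Let $n=6$, $p=3$ and $P=I$. There are matrices $A,F_1,F_2,F_3$ with $A+A^T<0$ and a non-empty open set $U\subseteq\R^6\times\R^3$ such that, for every rate $\varphi$, the initial values of the $\varphi$-slow solutions of \eqref{GEN} contain a dense $G_\delta$ subset of $U$. Moreover, for every initial value in $U$ the limit $\theta_\infty$ of $\theta(t)$ exists, and $A+F(\theta_\infty)$ is not Hurwitz.
\end{thm}

Our starting point is the note of Farkas and Wegner \cite{FW}, who made Barb\u{a}lat's Lemma quantitative. Their Corollary 9 yields $|x(t)|\leqslant CS(t)^{1/4}$ with $S(t)=\int_t^\infty|x(\tau)|^2\dd\tau$, and it remains to estimate $S$. In their concluding example from adaptive control this cannot be done, because the regressor there is an arbitrary bounded signal and may be switched off for long periods. In \eqref{MRAC} and \eqref{GEN} there is no such freedom: the regressor is the state, and only the initial value can be chosen. The two theorems show that, nevertheless, neither $x$ nor $S$ admits a rate.

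The closest earlier work concerns the limit of the estimates. Krsti\'c \cite{Krstic} used invariant manifolds to study when this limit is stabilizing. Townley \cite{Townley} found a plant with a quadratic nonlinearity for which it is destabilizing on an open set of initial values. It is also known that exponential estimates need not be uniform in the initial value, see Jenkins et al.\ \cite{JALG} and the discussion in Karafyllis, Kontorinaki, Krsti\'c \cite{KKK}, and that disturbances can cause bursting, see Anderson \cite{Anderson}. These results leave room for a rate with a constant depending on the solution. We are not aware of an earlier result that excludes such a rate for an undisturbed time-invariant linear plant.

Let us mention what we do not prove. Theorem \ref{THM-1} does not cover plants with a single input. It makes no assertion about special gains, such as the frequent choice $\gamma_{ij}=\gamma_j$, and some gains do have to be excluded, see Section \ref{SEC-5}. Neither theorem asserts that the $\varphi$-slow solutions have positive measure.

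The slow solutions consist of infinitely many bursts, each about one third as high as the previous one. Between two bursts the solution waits near an unstable equilibrium. We show that the map from one burst to the next extends smoothly to those points for which the waiting time is infinite, and we arrange that these points are dense in a suitable manifold. Baire's theorem then does the rest.

\section{A self-similar chain of bursts}\label{SEC-2}

Our first aim is to construct a homogeneous model for the bursts. The index $j\in\{1,2,3\}$ is read cyclically, and $e_j$ denotes the $j$-th unit vector of $\R^3$. We put
\begin{align*}
\mu^1&=(1,-3,-3), & \mu^2&=(-3,1,-3), & \mu^3&=(-3,-3,1),\\
b_1&=(-1,\tfrac53,1), & b_2&=(1,-1,\tfrac53), & b_3&=(\tfrac53,1,-1),
\end{align*}
so that $\mu^j+2b_j=\mu^{j+1}/3$. The functional $\eta(\mu)=3\mu_1+3\mu_2-2\mu_3$ vanishes at $\mu^1$ and $b_1$. The model is the following system on $\R^3\times\R^3$:
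\begin{equation}\label{MODEL}
\dot\xi=K(\mu)\xi,\qquad\dot\mu=q(\xi),
\end{equation}
where
$$
K(\mu)=\begin{pmatrix}\mu_1&0&0\\ \eta(\mu)&\mu_2&0\\ \eta(\mu)&0&\mu_3\end{pmatrix},\qquad
q(\xi)=\xi_1^2b_1+\xi_2^2b_2+\xi_3^2b_3+\xi_1\xi_3b_0 .
$$
For every choice of $b_0\in\R^3$ it has the solutions
$$
\xi(t)=(\sech t)\,e_j,\qquad \mu(t)=\mu^j+(1+\tanh t)\,b_j,
$$
which we call \emph{bursts}. The $j$-th burst leads from the equilibrium $(0,\mu^j)$ to the equilibrium $(0,\mu^{j+1}/3)$, where a rescaled copy of the next burst begins.

The vector $b_0$ serves to make nearby solutions spiral towards this chain. We put
$$
\rho=\tfrac1{27},\qquad\beta=\tfrac12e^{\ii},\qquad\varepsilon=\tfrac14\rho^3 .
$$
By the intermediate value theorem there is $\nu\in(1,1.1)$ with
\begin{equation}\label{NU}
\frac{\sin\pi\nu}{\pi\nu(\nu+1)}=-\varepsilon .
\end{equation}
We put $\alpha=-\nu(\nu+1)$ and define $g=(0,g_2,g_3)$ and $b_0$ by
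\begin{equation}\label{B0}
3g_2-2g_3=-1-\varepsilon,\qquad 63g_2+18g_3=\rho\cos1-54,\qquad b_0=-\frac{\alpha}{1+\varepsilon}\,g .
\end{equation}
Then $\eta(b_0)=\alpha$. The numbers $g_2$ and $g_3$ differ from $-0.7$ and $-0.55$ by less than $0.01$, and $|\alpha|<2.31$. The entries of $b_0$ therefore have a sum of modulus less than $3$, and we obtain
\begin{equation}\label{POS}
q_1(\xi)+q_2(\xi)+q_3(\xi)\geqslant\tfrac53|\xi|^2-3|\xi_1\xi_3|\geqslant\tfrac16|\xi|^2 .
\end{equation}

\begin{lem}\label{LEM-VAR}
There are linear maps $G_1,G_2,G_3$ of $\R^3$ with the following properties.
\begin{itemize}
\item[(i)] Let $(\delta\xi,\delta\mu)$ solve the linearization of \eqref{MODEL} along the $j$-th burst and tend to $(0,v)$ for $t\to-\infty$. Then $\delta\mu(t)\to G_jv$ for $t\to\infty$. If $j=1$ and $\eta(v)\neq0$, then $\delta\xi$ is unbounded.
\item[(ii)] The eigenvalues of $G=G_3G_2G_1$ are $\rho$, $\rho\beta$ and $\rho\bar\beta$, and $\eta$ does not vanish at the eigenvectors for $\rho\beta$.
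\end{itemize}
\end{lem}

\begin{proof}
(i) For $j=2,3$ we have $\delta\dot\xi_1=\mu_1\delta\xi_1$, with $\mu_1\to-3$ for $t\to-\infty$. This forces $\delta\xi_1=0$. Consequently $\delta\dot\mu=2\xi_j\delta\xi_j\,b_j$ for $j=2,3$, while for $j=1$ there is the additional term $\xi_1\delta\xi_3\,b_0$.

The first entry of $b_0$ is zero. In all three cases, $(\delta\xi_j,\delta\mu_j)$ therefore solves the linearization of $\dot\xi_j=\mu_j\xi_j$, $\dot\mu_j=-\xi_j^2$. It is thus a linear combination of the derivatives of $a(\sech(at+t_0),-\tanh(at+t_0))$ with respect to $a$ and $t_0$, taken at $a=1$, $t_0=0$. Hence $\delta\mu_j$ passes from $v_j$ to $-v_j$, that is, $\int_\R\xi_j\delta\xi_j\,\dd t=v_j$. With the reflections $R_jv=v+2v_jb_j$ we get $G_2=R_2$ and $G_3=R_3$.

Now let $j=1$ and $k=\eta(\delta\mu)$. Then
$$
\dot k=\alpha\xi_1\delta\xi_3,\qquad \delta\dot\xi_3=\mu_3\delta\xi_3+k\xi_1,\qquad \delta\dot\xi_2=\mu_2\delta\xi_2+k\xi_1 .
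$$
We use $s=(1+\tanh t)/2$ as the variable. We have $\dot s=\xi_1^2/2=2s(1-s)$ and $\mu_3-\mu_1=-4(1-s)$. The first two equations give $k'=2\alpha\,\delta\xi_3/\xi_1$ and
$$
s(1-s)k''+2(1-s)k'-\alpha k=0 .
$$
This is a hypergeometric equation. Since $k\to\eta(v)$ for $s\to0$, we have $k=\eta(v)\,{}_2F_1(-\nu,1+\nu;2;s)$. We recall Gauss's formula \cite[Theorem 2.2.2]{AAR},
$$
{}_2F_1(a,b;c;1)=\frac{\Gamma(c)\Gamma(c-a-b)}{\Gamma(c-a)\Gamma(c-b)}\qquad\text{for } c>\max\{0,a+b\},
$$
in which the series converges absolutely. Together with \eqref{NU} it yields $k(1)=-\varepsilon\eta(v)$. Thus $\int_\R\xi_1\delta\xi_3\,\dd t=-(1+\varepsilon)\eta(v)/\alpha$, and
$$
G_1v=R_1v+\eta(v)g .
$$
Finally, we have $\mu_2=-3(1-s)+s/3$, and variation of constants gives
$$
\delta\xi_2=s^{-3/2}(1-s)^{-1/6}\int_0^s\tau(1-\tau)^{-1/3}k(\tau)\,\dd\tau .
$$
By termwise integration, the integral tends for $s\to1$ to
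$$
\tfrac9{10}\,\eta(v)\,{}_2F_1(-\nu,1+\nu;\tfrac83;1)=\tfrac9{10}\,\eta(v)\,\frac{\Gamma(8/3)\Gamma(5/3)}{\Gamma(8/3+\nu)\Gamma(5/3-\nu)} .
$$
So $\delta\xi_2$ is unbounded if $\eta(v)\neq0$.

(ii) We compute
$$
R_3R_2=\begin{pmatrix}1&118/9&10/3\\0&17/3&2\\0&-10/3&-1\end{pmatrix},\qquad \tr(R_3R_2R_1)=54+\rho,
$$
and $\eta(R_3R_2g)=63g_2+18g_3$. By \eqref{B0} this gives $\tr G=\rho+\rho\cos1$. From $\det R_j=-1$ and $\eta\circ R_1=\eta$ we get $\det G=-(1+\eta(g))=\varepsilon$. Since $G\mu^1=\rho\mu^1$, the two other eigenvalues have the sum $\rho\cos1$ and the product $\rho^2/4$. They are therefore $\rho\beta$ and $\rho\bar\beta$.

An eigenvector of $G$ at which $\eta$ vanishes is an eigenvector of $R_3R_2R_1$ for the same eigenvalue. The eigenvalues of this matrix are $\rho$ and two numbers with the product $-27$, so all of them are real.
\end{proof}

\section{From the chain to slow solutions}\label{SEC-3}

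In this section we show that slow solutions exist as soon as the model describes the quadratic terms of a system at one equilibrium. We consider
\begin{equation}\label{SYS}
\dot x=(A+F(\theta))x,\qquad\dot\theta=N(x),
\end{equation}
where $F$ is linear and $N\colon\R^n\to\R^p$ is a homogeneous quadratic map.

\begin{thm}\label{THM-CRIT}
Suppose that $\theta_*\in\R^p$, $E\in\R^{n\times3}$ and $\Pi\in\R^{3\times n}$ satisfy the following conditions, where $L=A+F(\theta_*)$.
\begin{itemize}
\item[(a)] We have $\Pi E=I$ and $\Pi F(N(E\xi))E=K(q(\xi))$ for all $\xi\in\R^3$.
\item[(b)] We have $LE=0$ and $\Pi L=0$, and $L|_{\ker\Pi}$ has no eigenvalue in $\ii\R$.
\end{itemize}
Then \eqref{SYS} has, for every rate $\varphi$, a bounded $\varphi$-slow solution with $x(t)\to0$. If in addition $p=3$ and $L|_{\ker\Pi}$ is Hurwitz, then there is a non-empty open set $U\subseteq\R^n\times\R^3$ with the properties stated in Theorem \ref{THM-2}.
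\end{thm}

The proof needs three lemmas. The first describes the passage near an equilibrium. Estimates of this type go back to Shilnikov, see Deng \cite{Deng}, and Liebscher \cite{Liebscher} treats manifolds of equilibria in general. What we need in addition is that a symmetry glues the two sides of the stable manifold together.

Let $Y$ be a $C^8$ vector field on an open subset of $\R^3\times\R^l$ which vanishes for $\xi=0$ and commutes with $\sigma(\xi,c)=(-\xi,c)$. Suppose that the non-zero eigenvalues of $DY(0,c_0)$ are $u,-3u,-3u$ with $u>0$, and that the orbit of a point $z_0$ tends to $(0,c_0)$. Suppose further that a branch of the unstable manifold of $(0,c_0)$ crosses a hyperplane $\Sigma$ transversally at a point $h(c_0)$. For $c$ near $c_0$ we denote by $h(c)\in\Sigma$ the corresponding point for the equilibrium $(0,c)$.

\begin{lem}\label{LEM-PASS}
Near $z_0$ there are $C^2$ maps $d$, $\chi$ and $\Phi$, with values in $\R$, $\R^l$ and $\Sigma$, such that $(d,\chi)$ is a submersion, $(d,\chi)(z_0)=(0,c_0)$, and the following holds.
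\begin{itemize}
\item[(i)] If $d(z)=0$, then the orbit of $z$ tends to $(0,\chi(z))$, and $\Phi$ and $h\circ\chi$ have the same value and the same derivative at $z$.
\item[(ii)] If $d(z)\neq0$, then the orbit of $z$ arrives at $\Phi(z)$ or at $\sigma\Phi(z)$, according to the sign of $d(z)$. The time of arrival is a $C^2$ function of $z$ and tends to infinity for $d(z)\to0$.
\item[(iii)] The solution $(\delta\xi,\delta c)$ of the linearized equation along the orbit of $z_0$ with initial value $v$ satisfies $\delta c(t)\to D\chi(z_0)v$ for $t\to\infty$. Its component $\delta\xi$ is bounded on $[0,\infty)$ if and only if $Dd(z_0)v=0$. The solution along the orbit of $h(c_0)$ with initial value $Dh(c_0)v$ tends to $(0,v)$ for $t\to-\infty$.
\end{itemize}
The pieces of orbits in (i) and (ii) lie in a fixed compact set.
\end{lem}

\begin{proof}
After following the flow for a fixed time, we may assume that $z_0$ is as close to $(0,c_0)$ as we like. The local centre-stable and centre-unstable manifolds are of class $C^8$ and contain all nearby equilibria, see \cite[Chapter 5]{SSTC}. We replace $\xi$ by coordinates $(\zeta,y)\in\R^2\times\R$ in which these manifolds are $\{y=0\}$ and $\{\zeta=0\}$. Then $\dot y=by$ with a positive function $b$. We divide $Y$ by $b$, and from now on $t$ denotes the new time.

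By symmetry we have $\dot c=O(|\xi|^2)$. On $\{\zeta=0\}$ the equation for $\dd c/\dd y$ is therefore regular, and it has a first integral of the form $c+O(y^2)$. We take this function of $(y,c)$ as the new coordinate $c$. With $w=(\zeta,c)$ the system now reads
$$
\dot y=y,\qquad\dot w=M(w,y)\zeta,
$$
where $M$ is of class $C^3$. The unstable manifold of the equilibrium labelled $c$ is the $y$-axis through it. Put $\lambda=5/2$. In a suitable Euclidean norm and on a small neighbourhood, the block $M_1$ of $M$ that governs $\zeta$ satisfies $\langle M_1v,v\rangle\leqslant-\lambda|v|^2$.

We fix a small $y_0>0$ and a smooth compactly supported function $\psi$ with $|\psi|\leqslant2y_0$ and $\psi(y)=y$ for $|y|\leqslant y_0$. We put $d=y(0)$ and consider
\begin{equation}\label{CUT}
\dot w=M(w,\psi(de^t))\,\zeta .
\end{equation}
This agrees with the true equation as long as $|d|e^t\leqslant y_0$. For $w(0)$ close to $(0,c_0)$ the solution exists for all $t\geqslant0$, with $|\zeta(t)|\leqslant e^{-\lambda t}|\zeta(0)|$ and $|c(t)-c(0)|\leqslant C|\zeta(0)|$. Let $\partial^k$ be a derivative of order $k\leqslant2$ with respect to $(w(0),d)$. We claim that
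\begin{equation}\label{EST}
\partial^kw=O(1),\qquad\partial^k\zeta=O(e^{(k-\lambda)t}),
\end{equation}
uniformly in $(w(0),d)$. We know this for $k=0$. If it holds for the orders below $k$, then differentiation of \eqref{CUT} gives
$$
\tfrac{\dd}{\dd t}\partial^kw=M\,\partial^k\zeta+O(e^{-\lambda t})|\partial^kw|+O(e^{(k-\lambda)t}).
$$
The linear system defined by the first term on the right has uniformly bounded forward evolution operators, and $k<\lambda$. Gronwall's inequality yields the first estimate in \eqref{EST}. Variation of constants in the $\zeta$-component then yields the second.

It follows that $w(t)$ converges, together with its first and second derivatives with respect to $(w(0),d)$, to a limit $(0,\chi)$. More precisely, $\partial^k(w(t)-(0,\chi))=O(e^{(k-\lambda)t})$. By \eqref{CUT}, additional derivatives with respect to $t$, up to total order two, obey the same bounds. For $\zeta(0)=0$ we have $\chi=c(0)$, so $(d,\chi)$ is a submersion near $(0,c_0)$.

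If $d\neq0$, then the true orbit reaches $\{|y|=y_0\}$ at $t=\log(y_0/|d|)$. By the chain rule, at this moment
\begin{equation}\label{FLAT}
w=(0,\chi)+f(w(0),d),\qquad\text{where }\partial^kf=O(|d|^{\lambda-k})\text{ for }k\leqslant2 .
\end{equation}
From one of the two sections $\{y=\pm y_0\}$ we follow the flow to $\Sigma$. From the other we follow it to $\sigma\Sigma$ and then apply $\sigma$. This defines $\Phi$ for $d\neq0$ and proves (ii). The two maps from the sections to $\Sigma$ are of class $C^3$. Both send $w=(0,c)$ to $h(c)$, because $\sigma$ interchanges the two branches of each unstable manifold. Hence $\Phi-h\circ\chi$ satisfies the same estimates as $f$ in \eqref{FLAT}. Since $\lambda>2$, its extension by zero to $\{d=0\}$ is of class $C^2$, with vanishing derivative there. This proves (i).

In the new time and coordinates, (iii) follows from $\delta y=e^t\,Dd(z_0)v$, from \eqref{EST}, and from the form of the unstable manifolds. On $\{y=0\}$ the old and the new coordinate $c$ have the same differential. The change of time adds a multiple of $Y$ to a solution of the linearized equation. This term is $O(e^te^{-\lambda t})$ for $t\to\infty$ along the orbit of $z_0$, and $O(|t|e^t)$ for $t\to-\infty$ along the orbit of $h(c_0)$. So it does not affect (iii).
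\end{proof}

We now assume (a) and (b) and construct the map from one burst to the next. By the centre manifold theorem, \eqref{SYS} has near $(0,\theta_*)$ a locally invariant $C^{10}$ manifold that is tangent to $\ran E\times\R^p$ and invariant under $x\mapsto-x$, see Vanderbauwhede \cite{V}. On it we use the coordinates $z=(\xi,\vartheta)=(\Pi x,\theta-\theta_*)$. The induced vector field $X$ vanishes for $\xi=0$, commutes with $\sigma$, and satisfies $DX(0)=0$. Therefore
$$
X_r(z)=r^{-2}X(rz)
$$
extends to $r=0$ as a $C^8$ function of $(r,z)$. If $z(t)$ is a solution for $X_r$, then $rz(rt)$ is a solution for $X$. The field $X_0$ is given by
$$
\dot\xi=\KK(\vartheta)\xi,\quad\dot\vartheta=\QQ(\xi),\qquad\text{where }\KK(\vartheta)=\Pi F(\vartheta)E,\quad\QQ(\xi)=N(E\xi),
$$
and (a) says that $\KK\circ\QQ=K\circ q$.

The three linear equations $\vartheta^j+2\QQ(e_j)=\vartheta^{j+1}/3$ have a unique solution $\vartheta^1,\vartheta^2,\vartheta^3$. Applying $\KK$ to them we find $\KK(\vartheta^j)=K(\mu^j)$. Thus $X_0$ has the bursts
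$$
\xi(t)=(\sech t)\,e_j,\qquad\vartheta(t)=\vartheta^j+(1+\tanh t)\,\QQ(e_j).
$$
At $t=0$ the $j$-th burst crosses the hyperplane $\Sigma_j=\{\KK(\vartheta)_{jj}=0\}$ transversally at a point $z_j$. It ends at $(0,\vartheta^{j+1}/3)$, where the non-zero eigenvalues are $1/3,-1,-1$. The unstable manifold of this equilibrium crosses $\Sigma_{j+1}$ at $z_{j+1}/3$.

We apply Lemma \ref{LEM-PASS} to the system $\dot z=X_r(z)$, $\dot r=0$, with $c=(\vartheta,r)$. This gives maps $d_j$, $\chi_j$, $\Phi_j$ of the variables $(r,z)$ near $(0,z_j)$. We put $\Sigma_j^1=\{z\in\Sigma_j\mid\xi_j=1\}$ and define $T_j$, from a neighbourhood of $(0,z_j)$ in $\R\times\Sigma_j^1$ to $\R\times\Sigma^1_{j+1}$, by
$$
T_j(r,z)=\bigl(ar,\;a^{-1}\Phi_j(r,z)\bigr),\qquad\text{where $a$ is the $\xi_{j+1}$-coordinate of }\Phi_j(r,z).
$$
For $r>0$ we identify $(r,z)$ with the point $rz$ of the centre manifold. At points with $r>0$ and $d_j\neq0$, the map $T_j$ is then a Poincar\'e map of $X$, possibly followed by $\sigma$. In particular it is a local diffeomorphism there. The composition $T=T_3T_2T_1$ is of class $C^2$ and fixes $(0,z_1)$.

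\begin{lem}\label{LEM-SPEC}
The derivative $DT(0,z_1)$ has the simple eigenvalues $\beta$, $\bar\beta$ and $\rho$, and the eigenvalue $27$ with multiplicity $p-3$. All other eigenvalues are zero. The differential of $r$ is a left eigenvector for $\rho$, and $Dd_1$ does not vanish at the eigenvectors for $\beta$. For each $j$, the differential $Dd_j$ does not vanish identically on $\ker DT_j(0,z_j)$.
\end{lem}

\begin{proof}
At $(0,z_j)$ we have $a=1/3$. So $DT$ is block triangular and multiplies the $r$-component by $\rho$. It remains to consider derivatives with respect to $z$ at $r=0$.

Let $C_j\colon\Sigma_j\to\R^p$ be the derivative of the $\vartheta$-component of $\chi_j$. Let $H_j\colon\R^p\to\Sigma_j$ be the derivative of the map $h$ that belongs to the equilibrium $(0,\vartheta^j/3)$. Then $D\Phi_j=H_{j+1}C_j$ by Lemma \ref{LEM-PASS}(i). Rescaling the bursts shows that $Dd_j\,z_j=0$ and $D\Phi_j\,z_j=z_{j+1}/3$. We identify the tangent space of $\Sigma_j^1$ with $\Sigma_j/\R z_j$. Then $DT_j$ is induced by $3H_{j+1}C_j$, and $DT$ by
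\begin{equation}\label{PROD}
\rho^{-1}H_1C_3H_3C_2H_2C_1 .
\end{equation}
The non-zero eigenvalues of \eqref{PROD}, with multiplicities, are those of $\rho^{-1}\hat G$, where $\hat G=\hat G_3\hat G_2\hat G_1$ and $\hat G_j=C_jH_j$.

By Lemma \ref{LEM-PASS}(iii) and homogeneity, $\hat G_j$ maps $\delta\vartheta(-\infty)$ to $\delta\vartheta(\infty)$ for a solution of the linearized equation along the $j$-th burst with $\delta\xi(-\infty)=0$. The space $\mathcal V=\KK^{-1}(\ran K)$ contains all values of $\QQ$, so $\hat G_j$ induces the identity on $\R^p/\mathcal V$. It is also the identity on $\ker\KK$, because translations of $\vartheta$ by elements of $\ker\KK$ preserve $X_0$ and $\Sigma_j$. The map $K^{-1}\KK\colon\mathcal V\to\R^3$ is surjective, as $b_1,b_2,b_3$ are independent, and it carries the restriction of $X_0$ to $\R^3\times\mathcal V$ into \eqref{MODEL}. By Lemma \ref{LEM-VAR}(i), $\hat G_j$ therefore induces $G_j$ on $\mathcal V/\ker\KK$.

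Hence $\rho^{-1}\hat G$ has the eigenvalues $1,\beta,\bar\beta$, and $27$ with multiplicity $p-3$. The eigenvalue $1$ of \eqref{PROD} belongs to $z_1$ and disappears in the quotient. An eigenvector $v$ of $\hat G$ for $\rho\beta$ lies in the complexification of $\mathcal V$ and projects to an eigenvector of $G$. Lemmas \ref{LEM-VAR} and \ref{LEM-PASS}(iii), applied to the real and imaginary parts of $v$, give $Dd_1(H_1v)\neq0$. Here $H_1v$ is the eigenvector of \eqref{PROD} for $\beta$.

Finally, $(d_j,\chi_j)$ is a submersion, and its derivative annihilates the direction of the flow by Lemma \ref{LEM-PASS}(iii). So there is $v\in\Sigma_j$ with $C_jv=0$ and $Dd_j\,v\neq0$. Its class lies in $\ker DT_j$.
\end{proof}

The fixed point of $T$ is thus hyperbolic. We recall that a hyperbolic fixed point of a $C^2$ map, invertible or not, has a local stable manifold of class $C^2$ that is tangent to the spectral subspace of the eigenvalues in the open unit disc, see Ruelle \cite[Section 6]{Ruelle}. Let $W_j$ be this manifold at $(0,z_j)$ for the corresponding cyclic product of $T_1,T_2,T_3$. The three manifolds have the same dimension, and locally $T_j$ maps $W_j$ into $W_{j+1}$.

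Let $W$ be a small neighbourhood of $(0,z_1)$ in $W_1$ and put $W^+=W\cap\{r>0\}$. By Lemma \ref{LEM-SPEC} the differential of $r$ on $W$ is not zero, so $W^+\neq\emptyset$. For $w\in W^+$ we write $w_1=w$ and $w_{k+1}=T_kw_k$, where the indices of $T_k$, $d_k$ and $W_k$ are read modulo $3$. The $r$-coordinates $r(w_k)$ are positive and tend to zero.

Up to $\sigma$, the solution starting at $w$ passes through $w_1,w_2,\dots$, until possibly $d_k(w_k)=0$ for some $k$. In that case it tends to an equilibrium with a positive eigenvalue. Otherwise it tends to $(0,\theta_*)$. In both cases it stays within a distance $O(r(w))$ of $(0,\theta_*)$.

\begin{lem}\label{LEM-DENSE}
If $W$ is small enough, then the points $w$ with the following property are dense in $W^+$.
\begin{itemize}
\item[$(*)$] There are initial values $w^i\to w$ in $W^+$ and times $t_i\to\infty$ such that the corresponding solutions satisfy $\liminf_{i\to\infty}|x^i(t_i)|>0$.
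\end{itemize}
\end{lem}

\begin{proof}
Let $Z$ be the set of all $w\in W^+$ with $d_k(w_k)=0$ for some $k$. We first show that $Z$ is dense.

In a chart of $W_1$ centred at the fixed point, $DT(0)$ has spectral radius $1/2$. We may thus take for $W$ a ball, in a suitable norm, on which $\|DT\|\leqslant2/3$. By Lemma \ref{LEM-SPEC} there is a non-zero complex functional $\ell$ with $\ell\circ DT(0)=\beta\ell$ such that $Dd_1(0)=\re\ell$ on the real plane belonging to $\beta$ and $\bar\beta$. The function
$$
w\mapsto\ell(T^{k+1}w)-\beta\ell(T^kw)
$$
and its derivative are $O((4/9)^k)$. Since $4/9<|\beta|$, the limit
$$
\Lambda(w)=\lim_{k\to\infty}\beta^{-k}\ell(T^kw)
$$
exists in $C^1(W,\C)$, and $\ell(T^kw)=\beta^k\Lambda(w)+O((4/9)^k)$. The derivative $D\Lambda(0)=\ell$ is onto $\C$, so $\Lambda$ is an open map if $W$ is small. The components of $T^kw$ that belong to the eigenvalues $\rho$ and $0$ are $O((4/9)^k)$ as well. Altogether,
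$$
2^kd_1(T^kw)=\re\bigl(e^{\ii k}\Lambda(w)\bigr)+O\bigl((8/9)^k\bigr).
$$
Every non-empty connected open subset of $W^+$ contains points $w'$ and $w''$ for which $\Lambda(w')$ and $\Lambda(w'')$ are linearly independent over $\R$. The sequence $(e^{\ii k})$ accumulates at every point of the unit circle. So $d_1(T^kw')$ and $d_1(T^kw'')$ have opposite signs for some large $k$, and the subset meets $Z$ by the intermediate value theorem.

Now we show that every $w\in Z$ satisfies $(*)$. Let $k$ be minimal with $d_k(w_k)=0$. For $j<k$ the map $T_j$ is a local diffeomorphism at $w_j$. Hence $w'\mapsto w'_k$ maps a neighbourhood of $w$ in $W^+$ diffeomorphically onto a neighbourhood of $w_k$ in $W_k$. By the last assertion of Lemma \ref{LEM-SPEC}, the restriction of $d_k$ to $W_k$ has a non-zero differential, provided that $W$ is small. So there are $w^i\to w$ with $d_j(w^i_j)\neq0$ for all $j\leqslant k$. The solution starting at $w^i$ reaches $w^i_{k+1}$, up to $\sigma$, at a time $t_i$. We have $t_i\to\infty$ by Lemma \ref{LEM-PASS}(ii), and
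$$
|\Pi x^i(t_i)|\geqslant r(w^i_{k+1})\to r(w_{k+1})>0
$$
by the continuity of the maps $T_j$.
\end{proof}

\emph{Proof of Theorem \ref{THM-CRIT}.} Let $\varphi$ be a rate. For $k\in\mathbb N$ let $O_k$ be the set of initial values in $W^+$ for which $|x(t)|>k\varphi(t)$ holds at some time $t>k$. This set is open, and it is dense by Lemma \ref{LEM-DENSE}. By Baire's theorem $\bigcap_kO_k$ is a dense $G_\delta$ subset of $W^+$. It consists of initial values of $\varphi$-slow solutions.

If $p=3$, then the eigenvalue $27$ is absent and $W^+$ is open in $\Sigma_1$. Short pieces of the orbits through $W^+$ therefore fill an open subset $U_0$ of the centre manifold. If $L|_{\ker\Pi}$ is Hurwitz, then the reduction theorem \cite[Chapter 5]{SSTC} provides local $C^1$ coordinates $(z,y)$ on $\R^n\times\R^3$ in which the centre manifold is $\{y=0\}$, we have $\dot z=X(z)$, and $y$ decays exponentially with uniform constants. Let $U$ be the product of $U_0$ and a small ball in the variable $y$.

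Up to a bounded shift of time and a uniformly exponentially small error, every solution starting in $U$ equals one starting in $W^+$. Hence $(*)$ holds on a dense subset of $U$, with $U$ in place of $W^+$, and Baire's theorem applies as before. Every solution starting in $U$ tends to $(0,\theta_*)$ or to an equilibrium with a positive eigenvalue. So $A+F(\theta_\infty)$ is never Hurwitz.\hfill\qed

\section{The chain in adaptive regulators}\label{SEC-4}

It remains to verify (a) and (b) for adaptive regulators. What makes this possible is that the projection $E\Pi$ need not be orthogonal. We begin with the explicit example.

\medskip

\emph{Proof of Theorem \ref{THM-2}.} For $\theta\in\R^3$ let $J(\theta)$ be the symmetric matrix with $\xi^TJ(\theta)\xi=\langle q(\xi),\theta\rangle$, and put $M(\theta)=K(\theta)+J(\theta)$. Let $\theta_*=-(1,1,1)$, so that $J(\theta_*)<0$ by \eqref{POS}. Using $3\times3$ blocks, we define
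$$
A=\begin{pmatrix}J(\theta_*)&M(\theta_*)^T\\-M(\theta_*)&-I\end{pmatrix},\qquad
F(\theta)=\begin{pmatrix}-J(\theta)&\frac13\langle\theta,\theta_*\rangle I-M(\theta)^T\\M(\theta)&0\end{pmatrix},
$$
and $E=\binom I0$, $\Pi=(I\;\;I)$. Then $A+A^T<0$. We have $\Pi E=I$ and $\Pi F(\theta)E=K(\theta)$, and the adaptation law in \eqref{GEN} satisfies $N(E\xi)=q(\xi)$. This gives (a). Moreover $A+F(\theta_*)=E\Pi-I$, which gives (b) with $L|_{\ker\Pi}=-I$. Theorem \ref{THM-CRIT} finishes the proof.\hfill\qed

\medskip

For Theorem \ref{THM-1} the system is given, and we have to find the equilibrium. In the next two lemmas $A$, $B$ and $P$ are as in that theorem, $F(\Theta)=B\Theta$, and $N$ is the adaptation law in \eqref{MRAC}.

\begin{lem}\label{LEM-PI}
There are $E\in\R^{n\times3}$ with $\ran AE\subseteq\ran B$ and a non-zero polynomial $\Delta$ such that the following holds. If $\Delta(\gamma)\neq0$, then there is a matrix $\Pi$ which satisfies (a) and for which $\Pi B$ and all the matrices $\Pi(A-\ii\omega)^{-1}B$, $\omega\in\R$, have rank $3$.
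\end{lem}

\begin{proof}
The space $\mathcal E=\ran A^{-1}B$ has dimension $m$. If $x\in\mathcal E$ and $B^TPx=0$, then $x^TPAx=0$ and thus $x=0$. So $B^TP\colon\mathcal E\to\R^m$ is bijective.

For a matrix $E$ with columns in $\mathcal E$, we regard the rows $E_j$ of $E$ and the rows $h_i$ of $B^TPE$ as linear forms on $\R^3$. We choose $E$ such that the squares $E_j^2$ span the quadratic forms on $\R^3$, and such that any three of the $h_i$ are independent. The first condition can be met because some $m$ coordinates are independent on $\mathcal E$, and the second because the $h_i$ can be prescribed. Both hold outside a proper algebraic subset of $\mathcal E^3$, so they can be met together.

For $\xi,\zeta\in\R^3$ we have $N(E\xi)E\zeta=-f(\xi,\zeta)$, where
$$
f_i(\xi,\zeta)=h_i(\xi)\,s_i(\xi,\zeta),\qquad s_i(\xi,\zeta)=\sum_{j=1}^n\gamma_{ij}E_j(\xi)E_j(\zeta).
$$
The functions $f_i$ belong to the $18$-dimensional space $\mathcal F$ of polynomials that are quadratic in $\xi$ and linear in $\zeta$. Let $f^1,\dots,f^{18}\in\R^m$ be the coefficients of $f$ with respect to the monomials. We define $\Delta(\gamma)$ as the Gram determinant of $Bf^1,\dots,Bf^{18}$ and the three columns of $E$.

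To see that $\Delta\neq0$, we may use gains of any sign. Then the $s_i$ are arbitrary symmetric bilinear forms. The multiplication map $h\otimes s\mapsto h(\xi)s(\xi,\zeta)$ is injective, because a trilinear form that is antisymmetric in its first two arguments and symmetric in its last two is zero. By dimension it is a bijection onto $\mathcal F$.

We select three coordinates of $\R^m$ that determine the elements of the space $B^{-1}(\ran E)$, whose dimension is at most three. For these indices we put $s_i=0$. From the remaining indices we form six triples, and on the $l$-th triple we let $s_i$ be the $l$-th element of a basis of the symmetric forms. The resulting $18$ functions $f_i$ are a basis of $\mathcal F$. Hence $f^1,\dots,f^{18}$ are independent, and their span meets $B^{-1}(\ran E)$ only in zero. Thus $\Delta(\gamma)\neq0$ for this $\gamma$.

Now let $\gamma$ be arbitrary with $\Delta(\gamma)\neq0$, and let $\mathcal Z$ be the $21$-dimensional span of the vectors above. Condition (a) reads
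$$
\Pi E=I,\qquad-\Pi Bf(\xi,\zeta)=K(q(\xi))\zeta,
$$
so it just prescribes $\Pi$ on a basis of $\mathcal Z$. Its solutions form a non-empty affine space $\mathcal A$. For all of them $\Pi B$ has rank $3$, since $K(b_1)$ is invertible.

Fix $\omega\in\R$ and a row $y\in\C^3\setminus\{0\}$. As $\Pi'$ runs through the real matrices that vanish on $\mathcal Z$, the rows $y\Pi'$ span a complex space of codimension $21$. The rows $y\Pi'(A-\ii\omega)^{-1}B$ therefore span a complex space of dimension at least $m-21\geqslant6$. So the solutions of $y\Pi(A-\ii\omega)^{-1}B=0$ have real codimension at least $6$ in $\mathcal A$. The pair $(\omega,\C y)$ depends on five real parameters. Hence the set of those $\Pi\in\mathcal A$ for which the rank drops at some $\omega$ is semialgebraic of codimension at least one. We take $\Pi$ outside this set.
\end{proof}

\begin{lem}\label{LEM-THETA}
For $E$ and $\Pi$ as in Lemma \ref{LEM-PI} there is $\Theta_*\in\R^{m\times n}$ such that $L=A+B\Theta_*$ satisfies (b).
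\end{lem}

\begin{proof}
We have $\R^n=\ran E\oplus\ker\Pi$. We define $\Theta_1$ on $\ran E$ by $B\Theta_1x=-Ax$. On $\ker\Pi$ we choose it such that $\Pi B\Theta_1x=-\Pi Ax$, which is possible as $\Pi B$ is surjective. Then $L_1=A+B\Theta_1$ satisfies $L_1E=0$ and $\Pi L_1=0$. These equations persist if we add to $\Theta_1$ a map that vanishes on $\ran E$ and has values in $\mathcal U=\ker\Pi B$.

Such a map is a feedback for the pair $(L_1|_{\ker\Pi},B|_{\mathcal U})$. By the Hautus test and the pole shifting theorem, see Sontag \cite{Sontag}, some feedback removes all eigenvalues from $\ii\R$, unless a left eigenvector for such an eigenvalue annihilates $B\mathcal U$. So let $\ell$ be a complex row with
$$
\ell E=0,\qquad\ell L_1=\ii\omega\ell,\qquad\ell B\,\mathcal U=0 .
$$
We have to show that $\ell=0$. There is a row $y$ with $\ell B=y\Pi B$. The row $\ell'=\ell-y\Pi$ satisfies $\ell'B=0$, and thus $\ell'A=\ell'L_1=\ii\omega\ell$. This means $\ell'=\ii\omega y\Pi(A-\ii\omega)^{-1}$. We multiply by $B$ and obtain $\omega y=0$ from the rank condition. Hence $\ell'=0$, then $y=\ell E=0$, and finally $\ell=0$.
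\end{proof}

\emph{Proof of Theorem \ref{THM-1}.} If $\Delta(\gamma)\neq0$, then Lemmas \ref{LEM-PI} and \ref{LEM-THETA} provide $E$, $\Pi$ and $\Theta_*$ with (a) and (b). Now Theorem \ref{THM-CRIT} applies.\hfill\qed

\section{A case with a rate of convergence}\label{SEC-5}

Our last aim is to show that Theorem \ref{THM-1} cannot hold for all gains.

\begin{thm}\label{THM-EXP}
Let $B=P=I$ and $A+A^T<0$, and let all gains $\gamma_{ij}$ be equal. Then for every solution of \eqref{MRAC} there are $C,\lambda>0$ with $|x(t)|\leqslant Ce^{-\lambda t}$ for $t\geqslant0$.
\end{thm}

\begin{proof}
After rescaling $x$ we may assume that $\gamma_{ij}=1$. With $L=A+\Theta$ the system reads $\dot x=Lx$, $\dot L=-xx^T$. Since $x\in L^2(0,\infty)$, we have $L(t)=L_\infty+Q(t)$ with $Q(t)=\int_t^\infty xx^T\dd\tau\geqslant0$. The matrix $LL^T+xx^T$ has derivative zero and therefore equals $L_\infty L_\infty^T$. Hence
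$$
\dot Q=-xx^T=L_\infty Q+QL_\infty^T+Q^2 .
$$
As $Q^2\geqslant0$, variation of constants gives $Q(t)\geqslant e^{tL_\infty}Q(0)e^{tL_\infty^T}$. Since $Q(t)\to0$, the range of $Q(0)$ lies in the stable subspace of $L_\infty$. This range contains $x(t)$ and $\ran Q(t)$ for all $t\geqslant0$. Within the stable subspace, $x$ thus solves $\dot x=(L_\infty+Q(t))x$ with a Hurwitz matrix and a perturbation that tends to zero. So it decays exponentially.
\end{proof}

We close by comparing the two results for the simplest multivariable regulator.

\begin{ex}
Consider the plant $\dot x=A_0x+u$ on $\R^n$, where $n\geqslant27$ and $A_0$ is unknown. With $A=-I$ and $B=P=I$, the closed loop is
$$
\begin{cases}
\;\dot x=-x+\Theta x,\\
\;\dot\Theta_{ij}=-\gamma_{ij}x_ix_j .
\end{cases}
$$
This is the vector version of the system in \cite[Example 10]{FW}, with the state as the regressor. If all $\gamma_{ij}$ equal $1$, then $x$ decays exponentially for every solution, by Theorem \ref{THM-EXP}. By Theorem \ref{THM-1} there are gains arbitrarily close to these for which the system has a $\varphi$-slow solution for every rate $\varphi$.
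\end{ex}

\end{document}
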